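\documentclass[12pt, reqno]{amsart}

\usepackage{amssymb,amsthm,amsfonts,amsmath}
\usepackage{hyperref}

\newcommand{\ka}{\varkappa}
\newcommand{\prob}{{\mathbb P}}
\newcommand{\ex}{{\mathbb E}}
\newcommand{\Nat}{{\mathbb N}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\BB}{{\mathcal B}}
\newcommand{\ii}{{\rm i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[Species sampling and Schur functions]
{Species Sampling with Finitely many Types and Schur Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}\noindent
Gnedin's two-parameter family of exchangeable partitions is extended to a
family indexed by a bounded holomorphic function and by a genus
$\alpha\leq -1$. The partitions are identified as mixtures of symmetric
Dirichlet models with finitely many types. The distribution of the number of
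types and its asymptotics are found. The bound on the genus is sharp.
\end{abstract}

\maketitle

\section{Introduction}\label{Intro}
\noindent
Sampling from a population with finitely many types is commonly modelled by
an exchangeable {\it Gibbs partition} of negative genus $\alpha$
(see \cite{Gibbs, CSP} for the theory and \cite{DeBlasi, MH} for statistical
applications). We put $t:=-1/\alpha$, and include the limit case
$\alpha=-\infty$ as $t=0$. Balls $1,2,\dots$ arrive one at a time, and ball
$1$ opens the first box. When $n$ balls occupy $K_n=k$ boxes with counts
$n_1,\dots,n_k$, the next ball goes
\begin{itemize}
\item[(O)]: to the $j$th {\it old} box with probability
$$(1-\nu_{n,k})\,\frac{1+tn_j}{k+tn},$$
\item[(N)]: to a {\it new} box with probability $\nu_{n,k}$.
\end{itemize}
The numbers $\nu_{n,k}$ must be such that the resulting partition of $\Nat$ is
exchangeable. The choice $\nu_{n,k}=(\ka-k)/(\ka+tn)$ gives Fisher's partition
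$\Phi^{t,\ka}$, which has $\ka\in\Nat$ boxes with symmetric Dirichlet$(1/t)$
frequencies (equal frequencies if $t=0$). Let $\Phi^{t,\infty}$ be the
partition into singletons. By \cite[Theorem 12]{Gibbs}, the Gibbs partitions of
genus $-1/t$ are exactly the mixtures of the $\Phi^{t,\ka}$ over
$\ka\in\Nat\cup\{\infty\}$. The mixing distribution is the law of
$K:=\lim K_n$.

Gnedin \cite{Gnedin} discovered that for $t=1$ one may take
\begin{equation}\label{Grule}
\nu_{n,k}=\frac{k^2-\gamma k+\zeta}{n^2+\gamma n+\zeta}
=\frac{(k-z_1)(k-z_2)}{(n+z_1)(n+z_2)}.
\end{equation}
Leaving aside the singleton and one-block partitions, the constraints are that
$\gamma>0$, and that the numerator is positive either for all $k\in\Nat$, or
for all $k\in\Nat$ below an integer root $k_0\geq 2$. We denote this partition
by $\Gamma^{\gamma,\zeta}$. The main theorem of \cite{Gnedin} says that its
mixing distribution is proper and is given by
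\begin{equation}\label{Gmix}
\prob(K=\ka)=\frac{\Gamma(1+z_1)\Gamma(1+z_2)}{\Gamma(\gamma)}\,
\frac{\prod_{i=1}^{\ka-1}(i^2-\gamma i+\zeta)}{\ka!\,(\ka-1)!}.
\end{equation}
Cerquetti \cite{Cerquetti} related \eqref{Gmix} to the generalized Waring
distribution. Bassetti, Casarin and Rossini \cite{BCR} used the model as a
building block for hierarchical priors.

The construction is tied to two parameters and to genus $-1$. Indeed, the
product ansatz from which \eqref{Grule} was derived has no further solutions
besides the Ewens-Pitman partitions (see \cite[Remark 2]{Cerquetti}, where
this is attributed to \cite{Boundary}). One can start instead from an
arbitrary law of $K$, as Miller and Harrison do \cite{MH}, but then
$\nu_{n,k}$ is in general a ratio of infinite series.

In this note we lift both restrictions by prescribing the rule (N) only on the
diagonal, as $\nu_{n,n}=B(n)$. Exchangeability then determines every
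$\nu_{n,k}$ as a rational function of $B(1),\dots,B(n)$, and the problem is
whether these numbers are probabilities. Theorem \ref{Main} shows that they
are for every genus $\alpha\leq-1$ and every function $B$ holomorphic and
bounded by $1$ in the right half-plane, subject only to the evident condition
on the signs of the $B(n)$. It also gives the mixing distribution. The rule
\eqref{Grule} corresponds to $\alpha=-1$ and a rational function $B$ of degree
at most two. Theorem \ref{Tail} extends the power-like decay of \eqref{Gmix} to
the new family. Theorem \ref{Sharp} shows that the range $\alpha\leq -1$ cannot
be enlarged, and identifies those partitions $\Gamma^{\gamma,\zeta}$ which
nevertheless extend to every negative genus.

\section{Construction of the partitions}\label{Constr}
\noindent
For a Gibbs partition of genus $-1/t$, a given allocation of the first $n$
balls with counts $n_1,\dots,n_k$ has probability
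\begin{equation}\label{EPPF}
v_{n,k}\prod_{j=1}^k\prod_{i=1}^{n_j-1}(1+ti),
\end{equation}
where $v_{1,1}=1$ and
\begin{equation}\label{vrec}
v_{n,k}=(k+tn)v_{n+1,k}+v_{n+1,k+1},\qquad 1\leq k\leq n.
\end{equation}
In these terms $\nu_{n,k}=v_{n+1,k+1}/v_{n,k}$ whenever $v_{n,k}>0$. We call
the sequence
$$\chi_n:=v_{n,n}=\prob(K_n=n)$$
the {\it diagonal} of the partition. Solving \eqref{vrec} for $v_{n+1,k}$ and
using induction on $n-k$, we see that $v_{n,k}$ is a linear combination of
$\chi_k,\dots,\chi_n$, with coefficients depending only on $t,n,k$. So for
given $t$ the diagonal determines the law of the partition, hence also the law
of $K$. The first $n$ rows of the array are computed from it in $O(n^2)$
arithmetic operations.

The diagonal of $\Phi^{t,\ka}$ is the sequence $\varphi^t(\ka)$ with terms
$$\varphi^t_n(\ka)=\prod_{i=1}^{n-1}\frac{\ka-i}{\ka+ti},
\qquad \varphi^t_n(\infty)=1.$$
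The set $\DD_t$ of all diagonals for genus $-1/t$ consists of the mixtures of
these sequences. It is closed under termwise limits, since $\varphi_n^t$ is
continuous on the compact space $\Nat\cup\{\infty\}$.

Now we describe the parameter. By a {\it Schur function} we mean a function $S$
which is holomorphic for $\re x>0$, satisfies $|S|\leq 1$ there, and is real
on $(0,\infty)$. Put
$$h_\zeta(x):=\frac{(1+\zeta)x}{x^2+\zeta}\quad(-1<\zeta<\infty),
\qquad h_\infty(x):=x.$$
Let $\BB$ be the class of functions
\begin{equation}\label{classB}
B(x)=S(x)\exp\Big(-\int_{(-1,0)}h_\zeta(x)\,\rho(d\zeta)\Big),
\qquad x\geq 1,
\end{equation}
where $S$ is a Schur function and $\rho$ is a finite measure. We call $B\in\BB$
{\it admissible} if all products
\begin{equation}\label{chiB}
\chi_n=B(1)B(2)\cdots B(n-1),\qquad n\in\Nat,
\end{equation}
are nonnegative. This is plainly necessary for \eqref{chiB} to be a diagonal.

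The diagonal of $\Gamma^{\gamma,\zeta}$ has the form \eqref{chiB} with
$$B_{\gamma,\zeta}(x):=\frac{x^2-\gamma x+\zeta}{x^2+\gamma x+\zeta}.$$
If $\zeta\geq0$ then $\re z_1,\re z_2\geq 0$, and this is a Schur function. If
$\zeta<0$ we may assume $0<-z_2<z_1<1$, and then
$$B_{\gamma,\zeta}(x)=\exp\Big(-\int_{-z_2}^{z_1}\frac{2x\,du}{x^2-u^2}\Big).$$
So $B_{\gamma,\zeta}\in\BB$ in all cases. The measure $\rho$ appears in
\eqref{classB} only to accommodate negative $\zeta$.

We shall use two classical facts (see \cite[Chapters I, II]{Garnett}),
transferred from the disc by the map $x\mapsto(x-1)/(x+1)$. By Herglotz's
theorem, a function $R$ which is holomorphic with $\re R\geq0$ for $\re x>0$,
and real on $(0,\infty)$, has the form
\begin{equation}\label{Herglotz}
R(x)=\int_{[0,\infty]}h_\zeta(x)\,\mu(d\zeta)
\end{equation}
with a finite measure $\mu$. By the theorem of F.~Riesz, a Schur function with
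$S(1)>0$ factors as
\begin{equation}\label{Riesz}
S=S_0\prod_z b_z,
\end{equation}
where $S_0$ is a Schur function without zeros, positive on $(0,\infty)$. The
product runs, in any order, over the zeros of $S$ with $\im z\geq0$, counted
with multiplicity. Its factors are $b_z(x)=(x-z)/(x+z)$ for $0<z<1$,
$b_z(x)=(z-x)/(z+x)$ for $z>1$, and $b_z=B_{2\re z,\,|z|^2}$ for nonreal $z$.

In the rest of this section $t=1$. The {\it coagulation} of a partition $\Pi'$
by a partition $\Pi''$ is obtained by numbering the boxes of $\Pi'$ in the
order of their opening, and merging those whose numbers share a box of $\Pi''$.

\begin{lemma}\label{Coag}
The coagulation of two independent Gibbs partitions of genus $-1$ is a Gibbs
partition of genus $-1$. Its diagonal is the termwise product of the two
diagonals.
\end{lemma}
\begin{proof}
For $t=1$ the double product in \eqref{EPPF} equals $\prod n_j!$, the number of
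ways to order the balls within every box. Let $v'$ and $v''$ be the two arrays,
and fix an allocation $\pi$ of $n$ balls with counts $n_1,\dots,n_k$. The
probability that the coagulation yields $\pi$, while $\Pi'$ puts these balls in
$l$ boxes, is $v'_{n,l}v''_{l,k}$ times the number of ways to split the boxes
of $\pi$ into $l$ parts altogether, order the balls within each part, and
order the parts within each box. The same structures arise by ordering the
balls within each box of $\pi$, and cutting $l-k$ of the $n-k$ gaps between
neighbours. Therefore \eqref{EPPF} holds with
$$v_{n,k}=\sum_{l=k}^n\binom{n-k}{l-k}v'_{n,l}\,v''_{l,k}.$$
In particular, $v_{n,n}=v'_{n,n}v''_{n,n}$.
\end{proof}

For $B=B_{\gamma_1,\zeta_1}\cdots B_{\gamma_d,\zeta_d}$ the lemma gives a
partition with $2d$ parameters and a simple updating rule. Keep counters
$n=k_0\geq k_1\geq\dots\geq k_d=K_n$, all equal to $1$ after the first ball.
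When a ball arrives, toss coins $r=1,\dots,d$ with success probabilities
\begin{equation}\label{cascade}
\frac{k_r^2-\gamma_rk_r+\zeta_r}{k_{r-1}^2+\gamma_rk_{r-1}+\zeta_r},
\end{equation}
stopping at the first failure. If there is no failure the ball opens a new
box, and otherwise it joins box $j$ with probability $(n_j+1)/(n+k_d)$. Then
add $1$ to $k_0$ and to the counters of the successful coins. To justify the
rule, note that the counters evolve as the numbers of boxes in the successive
coagulations. Moreover, by (O), given the whole sequence $(K_n)$ a Gibbs
partition chooses among the old boxes with the stated probabilities.

\begin{lemma}\label{Genus1}
For every admissible $B\in\BB$ the sequence \eqref{chiB} belongs to $\DD_1$.
\end{lemma}
\begin{proof}
Call a function $f$ on $\Nat$ {\it realizable} if the sequence of products
$f(1)\cdots f(n-1)$ belongs to $\DD_1$. Products and pointwise limits of
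realizable functions are realizable, by Lemma \ref{Coag} and because $\DD_1$ is
closed. The function $B_{\gamma,\zeta}$ is realizable under the constraints
stated after \eqref{Grule}.

If $B(1)=0$ we have the one-block partition, so let $B(1)>0$. Applying
\eqref{Riesz} to $S$ and \eqref{Herglotz} to $-\log S_0$ we obtain
$$B=B_0\prod_zb_z,\qquad
B_0(x)=\exp\Big(-\int_{(-1,\infty]}h_\zeta(x)\,\rho_0(d\zeta)\Big),$$
with a finite measure $\rho_0$. Let $\gamma>0$ and $-1<\zeta<\infty$. For large
$N$ the numerator of $B_{\gamma/N,\zeta}$ is positive on $\Nat$, and
$$B_{\gamma/N,\zeta}(n)^N\to\exp\Big(-\frac{2\gamma n}{n^2+\zeta}\Big),
\qquad N\to\infty.$$
Hence $B_0$ is realizable if $\rho_0$ is carried by finitely many points of
$(-1,\infty)$. It is then realizable in general by weak approximation, since
$\zeta\mapsto h_\zeta(n)$ is bounded and continuous on $(-1,\infty]$.

For nonreal $z$ the factor $b_z$ is realizable, and so is $b_z=B_{z,0}$ for
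$0<z<1$. It remains to deal with the zeros $z>1$. Let $k_0\geq2$ be the first
integer zero of $B$, with $k_0=\infty$ if there is none. By admissibility,
$S(j)>0$ for integers $1\leq j<k_0$. So each interval $(j,j+1)$ with
$1\leq j\leq k_0-2$ contains an even number of zeros. Group them in pairs. For
such a pair, $b_zb_{z'}=B_{z+z',\,zz'}$ has numerator positive on $\Nat$, hence
is realizable. This completes the proof if $k_0=\infty$.

If $k_0<\infty$, the zeros not yet used exceed $k_0-1$, and one of them is
$k_0$. The function $b_{k_0}$ yields the diagonal $\varphi^1(k_0)$. For
$z>k_0-1$ consider the operator which multiplies the $n$th term of a sequence
by $b_z(1)\cdots b_z(n-1)$. It fixes $\varphi^1(1)$. For $2\leq\ka\leq k_0$ it
sends $\varphi^1(\ka)$ to the diagonal of $\Gamma^{\ka+z,\,\ka z}$, a partition
with at most $\ka$ boxes. Thus the operator preserves the convex hull of
$\varphi^1(1),\dots,\varphi^1(k_0)$. Applying these operators successively to
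$\varphi^1(k_0)$ and passing to the limit, we find that the product of the
remaining factors is realizable.
\end{proof}

\section{Change of genus and the mixture representation}
\noindent
To recover the mixing distribution from the diagonal we use the linear
functionals
\begin{equation}\label{W}
W^t_\ka(\chi):=\sum_{m=\ka}^\infty
\frac{(-1)^{m-\ka}\,(\chi_m-\chi_{m+1})}{(\ka-1)!\,(m-\ka)!}
\prod_{i=1}^{m-1}(\ka+ti),\qquad\ka\in\Nat.
\end{equation}
Part (a) of the next lemma is an instance of the Gould-Hsu inversion \cite{GH}.
Part (b) is what allows us to change the genus.

\begin{lemma}\label{Connect}
Let $\ka\in\Nat$, $N\in\Nat\cup\{\infty\}$ and $t\geq 0$. Then
\begin{itemize}
\item[(a)] $W^t_\ka(\varphi^t(N))$ equals $1$ if $N=\ka$, and $0$ otherwise,
\item[(b)] $W^t_\ka(\varphi^u(N))\geq0$ for $u>t$.
\end{itemize}
Consequently, $\DD_u\subset\DD_t$ for $u>t$.
\end{lemma}
\begin{proof}
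Let $u\geq t$. If $N<\ka$ or $N=\infty$, all terms of $W^t_\ka(\varphi^u(N))$
vanish. So assume that $r:=N-\ka$ is a nonnegative integer. For $m\leq N$
$$\varphi^u_m(N)-\varphi^u_{m+1}(N)=
\frac{(N-1)!}{(N-m)!}\,\frac{(1+u)\,m}{\prod_{i=1}^m(N+ui)},$$
and for $m>N$ the difference is zero. Writing $m=\ka+j$ we obtain
\begin{equation}\label{WH}
W^t_\ka(\varphi^u(N))=(1+u)\binom{N-1}{\ka-1}
\frac{\prod_{i=1}^{\ka-1}(\ka+ti)}{\prod_{i=1}^{\ka}(N+ui)}\;H(1),
\end{equation}
where $H(x):=\ka F(x)+xF'(x)$ and
$$F(x):=\sum_{j=0}^r\binom rj(-x)^j
\prod_{i=\ka}^{\ka+j-1}\frac{\ka+ti}{N+u(i+1)}.$$
The coefficients $f_j$ of $F$ satisfy
$$(j+1)\big(N+u(\ka+j+1)\big)f_{j+1}=(j-r)\big(\ka+t(\ka+j)\big)f_j.$$
With $D:=x\,d/dx$ this reads $D(NF+uH)=x(D-r)(\ka F+tH)$. Substituting
$DF=H-\ka F$ we arrive at
\begin{equation}\label{ODE}
x(u-tx)H'(x)=\ka N(1-x)F(x)-(N-\ka x+trx)H(x).
\end{equation}

Suppose $u=t$. For $x=1$ equation \eqref{ODE} becomes $r(1+t)H(1)=0$, so
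\eqref{WH} vanishes if $r\geq1$. If $r=0$ then $H\equiv\ka$, and \eqref{WH}
equals $1$. This proves (a).

Suppose $u>t$. We have $H(0)=\ka>0$. Assume that $H$ has a zero in $(0,1)$, and
let $x_0$ be the smallest one, so that $H'(x_0)\leq0$. Since
$(x^\ka F)'=x^{\ka-1}H$ is positive on $(0,x_0)$, we have $F(x_0)>0$. Then
\eqref{ODE} gives $H'(x_0)>0$, a contradiction. Therefore $H(1)\geq0$, which
proves (b).

For finite $N$ the sequences $\varphi^t(1),\dots,\varphi^t(N)$ form a
triangular basis of the space of sequences vanishing after the $N$th term. By
(a),
$$\varphi^u(N)=\sum_{\ka=1}^NW^t_\ka(\varphi^u(N))\,\varphi^t(\ka).$$
The coefficients are nonnegative by (b), and comparison of the first terms of
the sequences shows that their sum is $1$. Since also
$\varphi^u(\infty)=\varphi^t(\infty)$, every mixture of the $\varphi^u(N)$ is a
mixture of the $\varphi^t(\ka)$.
\end{proof}

The role of the parameter $\gamma$ is taken over by
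\begin{equation}\label{gamma}
\gamma(B):=\lim_{x\to\infty}\frac{x\,(1-B(x))}{2}\in[0,\infty].
\end{equation}
To see that the limit exists, suppose that $S\not\equiv1$ in \eqref{classB}.
Apply \eqref{Herglotz} to $R=(1+S)/(1-S)$ and put $\lambda:=\mu\{\infty\}$.
Then $\re R(s)\geq\lambda\re s$ in the half-plane, and $R(x)/x\to\lambda$ as
$x\to\infty$ by dominated convergence. Since $1-S=2/(1+R)$, it follows that
\begin{equation}\label{Julia}
\gamma(B)=\frac1\lambda+\frac12\int_{(-1,0)}(1+\zeta)\,\rho(d\zeta),
\qquad |1-S(s)|\leq\frac{2}{\lambda\re s}.
\end{equation}
For $S\equiv1$ the same holds with $\lambda=\infty$. In particular,
$\gamma(B)>0$ unless $B\equiv1$.

We can now state the main result.

\begin{theorem}\label{Main}
Let $B\in\BB$ be admissible, and let $-\infty\leq\alpha\leq-1$, so that
$t=-1/\alpha\in[0,1]$. There exists a Gibbs partition $\Pi^{t,B}$ of genus
$\alpha$, unique in law, with
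$$\prob(K_n=n)=\chi_n=B(1)\cdots B(n-1),\qquad n\in\Nat.$$
If $B\not\equiv 1$, it is a mixture of the partitions $\Phi^{t,\ka}$ over
$\ka\in\Nat$, with the proper mixing distribution
\begin{equation}\label{distK}
\prob(K=\ka)=W^t_\ka(\chi).
\end{equation}
The series \eqref{W} converges absolutely for $t<1$. For $t=1$ it is to be
understood as the limit for $t\uparrow1$.
\end{theorem}
\begin{proof}
By Lemmas \ref{Genus1} and \ref{Connect} we have $\chi\in\DD_1\subset\DD_t$,
which is the existence. Uniqueness was noted after \eqref{vrec}.

If $B\not\equiv1$ then $B(n)\leq1-\varepsilon/n$ for some $\varepsilon>0$ and
all large $n$. Either $\chi_n$ is eventually zero, or all $B(n)$ are positive,
and in both cases $\chi_n\to0$. Since
$\prob(K=\infty)\leq\ex\,\varphi^t_n(K)=\chi_n$, the mixing distribution is
proper.

The ratio of consecutive coefficients of $\chi_m-\chi_{m+1}$ in \eqref{W} tends
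to $-t$. So for $t<1$ these coefficients are absolutely summable, and by
Fubini's theorem and Lemma \ref{Connect}(a)
$$W^t_\ka(\chi)=\ex\,W^t_\ka(\varphi^t(K))=\prob(K=\ka).$$

To cover $t=1$ it suffices to show that $\prob(K=\ka)$ is continuous in
$t\in[0,1]$. Let $t_j\to t$. Each function $\varphi^t_n(\ka)$ is jointly
continuous on the compact space $[0,1]\times(\Nat\cup\{\infty\})$. Hence every
weak limit point of the mixing distributions for $t_j$ represents $\chi$ as a
mixture of the $\varphi^t(\ka)$. There is only one such representation, and
the continuity follows.
\end{proof}

{\bf Examples} By uniqueness, $\Pi^{1,B}$ with $B=B_{\gamma,\zeta}$ is
$\Gamma^{\gamma,\zeta}$. In this case \eqref{distK} takes the product form
\eqref{Gmix}, and we are back to the theorem of \cite{Gnedin}. Letting $t$ vary
embeds that model in a three-parameter family.

For $B(x)=e^{-\tau x}$ we have $\chi_n=e^{-\tau n(n-1)/2}$. Kingman's
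coalescent at time $\tau$ is a Gibbs partition of genus $-1$ with this diagonal
\cite{Kingman}, so it coincides with $\Pi^{1,B}$. After regrouping the terms,
\eqref{distK} becomes the formula of Griffiths and Tavar\'e
\cite{Griffiths, Tavare} for the number of lines of descent.

\section{Asymptotics for the number of types}
\noindent
If $B$ vanishes at an integer $k_0$ then $K\leq k_0$. Otherwise $K$ is
unbounded, and the decay of its distribution is governed by \eqref{gamma}. The
genus affects only the constant factor.

\begin{theorem}\label{Tail}
Let $0\leq t\leq1$, and let $B\in\BB$ be positive on $\Nat$, with
$B\not\equiv 1$. If $\gamma:=\gamma(B)$ is finite, then for the partition
$\Pi^{t,B}$
\begin{equation}\label{tail}
\prob(K=\ka)\sim\frac1{\Gamma(\gamma)}\Big(\frac{1+t}2\Big)^{\gamma}\,
\frac{\chi_{\lfloor\sqrt\ka\rfloor}}{\ka},\qquad\ka\to\infty,
\end{equation}
and these masses are regularly varying with index $-\gamma-1$. If
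$\gamma=\infty$, all moments of $K$ are finite.
\end{theorem}
\begin{proof}
For $\ka\geq2n^2$ we have $\varphi^t_n(\ka)\geq1-\sum_{i<n}2i/\ka\geq1/2$,
whence $\prob(K\geq2n^2)\leq2\chi_n$. If $\gamma=\infty$ then $\chi_n$ decays
faster than any power of $n$, which proves the last assertion.

Let $\gamma<\infty$. We shall write \eqref{W} as a N\"orlund-Rice integral (see
\cite{FS} for this method), and begin by interpolating $\chi$. For
$-1<\zeta<0$ and $\re s>1$ we have $|h_\zeta(s)|\leq1/(\re s-1)$. Together with
\eqref{Julia} this gives $1-B(s)=O(1/\re s)$. So in some right half-plane
$L:=\log B$ is holomorphic and $L(s)=O(1/\re s)$. By Cauchy's estimate
$L'(s)=O((\re s)^{-2})$. For a large integer $n_0$ the formula
$$\chi(s):=\chi_{n_0}\exp\sum_{j=0}^\infty\big(L(n_0+j)-L(s+j)\big)$$
therefore defines a function holomorphic for $\re s>n_0-1$. It satisfies
$\chi(s+1)=B(s)\chi(s)$, so $\chi(n)=\chi_n$ for $n\geq n_0$. Its logarithmic
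derivative is
$$\ell(s)=-\sum_{j\geq0}L'(s+j)=O(1/\re s).$$
Put $\Delta(s):=\chi(s)-\chi(s+1)=\chi(s)(1-B(s))$. Integrating $\ell$
vertically we find a constant $C>0$ such that
\begin{equation}\label{Dbound}
|\Delta(c+\ii y)|\leq C\,\frac{\chi(c)}{c}\,e^{C|y|/c},
\qquad c\geq n_0,\ y\in{\mathbb R}.
\end{equation}
Here $\chi(c)$ is bounded, because $\chi_n\leq 1$ and $\ell$ is bounded. From
now on $c\geq\max(n_0,4C)$.

As $c\to\infty$, the functions $w\mapsto cL(cw)$ are locally bounded for
$\re w>0$, and by \eqref{gamma} they converge to $-2\gamma/w$ for $w>0$. By
Vitali's theorem they converge locally uniformly in the half-plane. The
functions $c\,\ell(cw)$ have the same limit, because Cauchy's estimate for
$\ell'$ gives $L(s)=\int_0^1\ell(s+x)\,dx=\ell(s)+O((\re s)^{-2})$. Hence,
locally uniformly for $\re w>0$,
\begin{equation}\label{Dlimit}
\frac{\chi(cw)}{\chi(c)}\to w^{-2\gamma},\qquad
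\frac{c\,\Delta(cw)}{\chi(c)}\to2\gamma w^{-2\gamma-1}.
\end{equation}

Next, we claim that for $\ka>c$
\begin{equation}\label{Rice}
\prob(K=\ka)=\frac1{2\pi\ii\,\ka}\int_{\re s=c}\Delta(s)M(s)\,ds,
\end{equation}
where
$$M(s):=\frac{\Gamma(\ka-s)}{\Gamma(\ka)}\cdot
\frac{t^s\,\Gamma(\ka/t+s)}{\Gamma(\ka/t)}.$$
The second factor of $M$ equals $\ex\,U^s$, where $U/t$ has the gamma$(\ka/t)$
distribution. For $t=0$ we take $U=\ka$. Let first $0<t<1$. By the reflection
and Stirling formulas, for fixed $\ka$ and $t$,
$$M(s)=O\big(t^{\re s}\,|s|^{\ka+\ka/t}/|\sin\pi s|\big),\qquad\re s\geq c,$$
while $\Delta(s)=O(e^{|\im s|/4})$ by \eqref{Dbound}. So the line of
integration can be moved to $+\infty$ through the half-integers. The residues
at $s=\ka,\ka+1,\dots$ produce the series \eqref{W}, and \eqref{Rice} follows
from \eqref{distK}. The cases $t=0$ and $t=1$ follow because both sides are
continuous in $t$. For the left side this was shown in the proof of Theorem
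\ref{Main}. For the right side use dominated convergence, with
$|\ex\,U^s|\leq\ex\,U^c$ bounded in $t\in[0,1]$.

Now take $c=\sqrt\ka$ and $s=cw$, where $w=1+\ii\xi$. By Stirling's formula,
$M(cw)\to e^{(1+t)w^2/2}$ as $\ka\to\infty$. For $x>0$ and real $y$ we have
\begin{align*}
\frac{|\Gamma(x+\ii y)|^2}{\Gamma(x)^2}
&=\prod_{j\geq0}\Big(1+\frac{y^2}{(x+j)^2}\Big)^{-1}\\
&\leq\exp\Big(-\sum_{j\geq0}\frac{y^2}{(x+j+|y|)^2}\Big)
\leq\exp\Big(-\frac{y^2}{x+|y|}\Big).
\end{align*}
Using this with $x=\ka-c\leq c^2$, together with \eqref{Dbound} and $c\geq4C$,
we get
$$\Big|\frac{c\,\Delta(cw)}{\chi(c)}M(cw)\Big|\leq
C\,M(c)\exp\Big(C|\xi|-\frac{\xi^2}{2+|\xi|/(2C)}\Big).$$
The factor $M(c)$ is bounded in $\ka$, and the exponential is integrable in
$\xi$. By \eqref{Dlimit}, \eqref{Rice} and dominated convergence,
$$\frac{\ka\,\prob(K=\ka)}{\chi(\sqrt\ka)}\to
\frac{1}{2\pi\ii}\int_{\re w=1}2\gamma\,w^{-2\gamma-1}e^{(1+t)w^2/2}\,dw
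=\frac1{\Gamma(\gamma)}\Big(\frac{1+t}2\Big)^\gamma.$$
The last equality is Hankel's formula for $1/\Gamma(\gamma+1)$, with $w^2$ as
the variable of integration. Finally, the first relation in \eqref{Dlimit}
shows that $\chi(\sqrt\ka)\sim\chi_{\lfloor\sqrt\ka\rfloor}$, and that this
sequence is regularly varying with index $-\gamma$.
\end{proof}

For instance, let $B=B_{\gamma_1,\zeta_1}\cdots B_{\gamma_d,\zeta_d}$, where
the numerators are positive on $\Nat$ and have roots $z_1,\dots,z_{2d}$. Then
$\gamma=\gamma_1+\dots+\gamma_d$, and \eqref{tail} reads
$$\prob(K=\ka)\sim\frac{\ka^{-\gamma-1}}{\Gamma(\gamma)}
\Big(\frac{1+t}2\Big)^\gamma
\prod_{r=1}^{2d}\frac{\Gamma(1+z_r)}{\Gamma(1-z_r)}.$$

\section{The case $-1<\alpha<0$}
\noindent
For $t>1$ the existence claim of Theorem \ref{Main} fails already for the
functions $B_{\gamma,\zeta}$. It survives, however, for constant $B$. For $t>0$
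and $0<y<1$ put
$$\pi_\ka(y):=\frac{(1-y)\,y^{\ka-1}}{(\ka-1)!\,(1+ty)^{\ka+\ka/t}}
\prod_{i=1}^{\ka-1}(\ka+ti),\qquad\ka\in\Nat.$$
This is the size-biased law of the total progeny in a Galton-Watson process
with negative binomial offspring. We claim that
\begin{equation}\label{geom}
\sum_{\ka=1}^\infty\pi_\ka(y)\,\varphi^t_m(\ka)=y^{m-1},\qquad m\in\Nat.
\end{equation}
Indeed, let $X_0,X_1,\dots$ be independent and negative binomial, with
generating functions $(1+ty-tyx)^{-m}$ for $X_0$ and $(1+ty-tyx)^{-1/t}$ for
the others. The $\ka$th term of the sum equals
$$(1-y)\,y^{m-1}\,\prob(\ka-X_1-\dots-X_\ka=m+X_0).$$
The random walk with steps $1-X_i$ has drift $1-y>0$ and skips no levels on the
way up. So the expected number of visits is the same for all positive levels,
and by the renewal theorem it equals $1/(1-y)$. This proves \eqref{geom}.
Taking $m=1$ shows that the $\pi_\ka(y)$ form a probability distribution. We
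write $\prob_y$ for the law of the corresponding mixture of the $\Phi^{t,\ka}$.

\begin{theorem}\label{Sharp}
Let $\chi$ be the diagonal of $\Gamma^{\gamma,\zeta}$, and let $z_1,z_2$ be as
in \eqref{Grule}.
\begin{itemize}
\item[(a)] If $t>1$ and $\gamma>3(t+1)/(t-1)$, then no Gibbs partition of genus
$-1/t$ has diagonal $\chi$. Thus Theorem {\rm\ref{Main}} fails for every
$\alpha\in(-1,0)$.
\item[(b)] Gibbs partitions with diagonal $\chi$ exist in every negative genus
if and only if $z_1$ and $z_2$ are real and less than $1$. In that case, for
all $t>0$,
$$\prob(K=\ka)=\ex\,\pi_\ka(Y_1Y_2),$$
where $Y_1,Y_2$ are independent and $Y_r$ is ${\rm beta}(1-z_r,\gamma)$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Eliminating $\ka$ we find that $\varphi^t_3(\ka)=\psi(\varphi^t_2(\ka))$
for all $\ka\in\Nat\cup\{\infty\}$, where
$$\psi(x):=\frac{x\,((t+2)x-1)}{1+2t-tx}.$$
This is an affine function plus a positive multiple of $1/(2+1/t-x)$, so it is
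convex on $[0,1]$. If $\chi\in\DD_t$, Jensen's inequality gives
$\chi_3\geq\psi(\chi_2)$. With $B=B_{\gamma,\zeta}$ this rearranges as
$$\frac{2}{1-B(2)}-\frac1{1-B(1)}\geq\frac t{1+t}.$$
The left side equals $(3+\gamma)/(2\gamma)$, whence $\gamma(t-1)\leq3(t+1)$.

(b) Suppose the roots are real and less than $1$. Since $z_1+z_2=\gamma$, the
formula for beta moments gives $\chi_m=\ex(Y_1Y_2)^{m-1}$, and the claim
follows from \eqref{geom}.

Conversely, suppose $\chi\in\DD_t$ for all $t>0$. If one of the roots is an
integer $k_0\geq 2$, then $K\leq k_0$ in every genus. This entails
$0<\chi_2\leq(k_0-1)/(k_0+t)$, which is false for large $t$. So neither root
is in $\Nat$. Label the roots so that $\beta:=\re z_1\geq\re z_2$, note that
$\beta>0$, and fix an integer $\ka>\beta$. By the beta integral, for
$m\geq\ka$
$$\chi_m=\int(y_1y_2)^{m-1}\,d\sigma,\qquad
d\sigma:=A\prod_{r=1}^2y_r^{-z_r}(1-y_r)^{\gamma-1}\,dy_r,$$
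where the integral is over $(0,1)^2$ and $A\neq0$ is a constant. The function
$(y_1y_2)^{c-1}$ is integrable with respect to $|\sigma|$ for all $c>\beta$.

Fix $t>0$. By the remark after \eqref{vrec}, $\prob(K_n=\ka)$ is a linear
combination of $\chi_\ka,\dots,\chi_n$, with the same coefficients for all
partitions of genus $-1/t$. Hence it equals
$\int\prob_{y_1y_2}(K_n=\ka)\,d\sigma$. Since $\varphi^t_\ka(N)$ increases with
$N$, \eqref{geom} yields the bound
$$\prob_y(K_n=\ka)\leq\prob_y(K\geq\ka)\leq y^{\ka-1}/\varphi^t_\ka(\ka).$$
So we may let $n\to\infty$ to obtain
$\prob(K=\ka)=\int\pi_\ka(y_1y_2)\,d\sigma$.

Another beta integral shows that
$\int_0^\infty y^{-s}\,\ka\,\pi_\ka(y)(1-y)^{-1}dy=M(s)$ for $0<\re s<\ka$,
where $\pi_\ka$ is extended to $y>0$ by its formula. By Mellin inversion and
Fubini's theorem, \eqref{Rice} therefore holds for all $t>0$ and $\beta<c<\ka$,
with
$$\Delta(s)=\int(1-y_1y_2)(y_1y_2)^{s-1}d\sigma
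=\frac{A'\,s\,\Gamma(s-z_1)\Gamma(s-z_2)}{\Gamma(s+1+z_1)\Gamma(s+1+z_2)}$$
and a real constant $A'\neq0$. That is,
$$\ka!\,\Gamma(\ka/t)\,\prob(K=\ka)=\frac1{2\pi\ii}\int_{\re s=c}
\Delta(s)\,\Gamma(\ka-s)\,\Gamma(\ka/t+s)\,t^s\,ds.$$
As $t\to\infty$, the left side is nonnegative and $O(t)$. On the right, move
the line to $\re s=\beta-\varepsilon>0$, with $\varepsilon$ so small that only
the poles on $\re s=\beta$ are met. The new integral is
$O(t^{\beta-\varepsilon})$. If $z_1=\bar z_2$ is not real, the two residues
contribute $\re(a\,t^{z_1})+o(t^\beta)$ with $a\neq0$. Then the right side is
negative for some large $t$, which is impossible. So $z_1=\beta$ is real. The
pole at $z_1$ is simple or double, and the residue is of exact order $t^\beta$
or $t^\beta\log t$. This forces $z_1\leq1$, and the value $1$ has been
excluded.
\end{proof}

In particular, the one-parameter model with $\zeta=0$ and $0<\gamma<1$ extends
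to every negative genus. In this case $Y_1Y_2$ is
${\rm beta}(1-\gamma,2\gamma)$.

\section{Bailey's lemma and the new family}
\noindent
The algebra behind the rule \eqref{cascade} is classical. For
$\Gamma^{\gamma,\zeta}$ the matrix of probabilities $\prob(K_n=k)$ is, up to
conjugation by a diagonal matrix, the $q=1$ case of the kernel in Bailey's
lemma. Repeated coagulation thus corresponds to the Bailey chain of Andrews
\cite{Andrews} (see \cite{Warnaar} for a survey). Fulman \cite{Fulman}
interpreted a case of Bailey's lemma as the diagonalization of a Markov chain.
The passage from $B_{\gamma,\zeta}$ to the zero-free functions in Lemma
\ref{Genus1} imitates the passage from gamma laws to Thorin's generalized gamma
convolutions \cite{Bondesson}.

For genus $-1$ and unbounded $K$, the class $\BB$ describes everything that
can be built from Gnedin's partitions by coagulations and limits. On the one
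hand, the proof of Lemma \ref{Genus1} exhibits each $\Pi^{1,B}$ with $B$
positive on $\Nat$ as a weak limit of partitions with rule \eqref{cascade}. On
the other hand, let a sequence of such partitions converge to a limit with
positive diagonal, and let $S_j,\rho_j$ be their parameters in \eqref{classB}.
Since $h_\zeta(1)=1$, the masses of the $\rho_j$ are bounded. Along a
subsequence the $S_j$ converge by Montel's theorem, and the $\rho_j$ converge
weakly on $[-1,0]$. An atom of mass $a$ at $0$ contributes the Schur function
$e^{-a/x}$. An atom of mass $a$ at $-1$ multiplies $B(1)$ by $e^{-a}$ and leaves
$B(2),B(3),\dots$ unchanged. So the limit is a mixture of some $\Pi^{1,B}$ with
the one-block partition.

Two questions remain open. By Lemma \ref{Connect}, the diagonal of
$\Gamma^{\gamma,\zeta}$ belongs to $\DD_t$ for $t$ in an interval containing
$[0,1]$. Theorem \ref{Sharp} tells when this interval is bounded, but does not
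locate its endpoint. We also do not know whether $\DD_t$ is closed under
termwise multiplication for $0<t<1$.

\end{document}
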